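\documentclass[runningheads]{llncs}

\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb}

\newcommand{\lolli}{\multimap}
\newcommand{\tensor}{\otimes}
\newcommand{\with}{\mathbin{\&}}
\newcommand{\bigwith}{\mathop{\mbox{\large\&}}\nolimits}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tup}[1]{\langle #1\rangle}
\newcommand{\Lg}{\mathcal{L}}
\newcommand{\Check}{\mathsf{Check}}
\newcommand{\rl}[3]{\dfrac{#2}{#3}\,{\scriptstyle #1}}
\newcommand{\use}{\mathrel{\triangleright}}

\begin{document}

\title{The Complexity of Quantifier Order in Intuitionistic Linear Logic}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{The Complexity of Quantifier Order}
\institute{}
\maketitle

\begin{abstract}
Skolemisation is meant to let a theorem prover find a propositional proof first and settle the order of the quantifier rules afterwards. We determine the cost of the second step. Given a first-order sequent and a cut-free derivation of its propositional skeleton, the \emph{lifting problem} asks whether the sequent has a derivation with the same proof net. We classify this problem for the sixteen extensions of first-order multiplicative intuitionistic linear logic by $\one$, $!$, $\with$ and $\oplus$, over a signature with a binary function symbol. It is P-complete without additives, EXPTIME-complete if $\with$ is the only addition, and NEXPTIME-complete in the other eleven cases. The lower bounds hold for sequents without Eigen-variables whose skeleton has exactly one proof net. Thus first-order multiplicative-additive linear logic keeps its full complexity when the order of the rules is the only propositional choice left. It follows, without any complexity assumption, that no polynomial-time admissibility test that is invariant under rule permutations is sound and complete in the presence of $\with$ or $\oplus$.
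\end{abstract}

\section{Introduction}

A prover for classical first-order logic need not decide in which order to apply the quantifier rules. After skolemisation it looks for a propositional proof, and unification at the axioms does the rest. In linear logic the order matters. Lincoln's sequent~\cite{Lincoln}
\[
\forall x.(A\tensor B(x))\vdash A\tensor\forall u.B(u)
\]
has a propositional proof whose axioms unify, and yet it is not derivable. Shankar~\cite{Shankar} and Lincoln and Shankar~\cite{LS} therefore record the order of the rules in Skolem terms during the search. Bruni, Ritter and Sch\"urmann~\cite{BRS} go further. For the connectives $\tensor$, $\lolli$ and $!$, they propose to delete the quantifiers before the search begins and to replace back-tracking over their order by an admissibility test. One quantifier-free derivation then stands for many orderings of the rules.

We ask what such a test has to compute, and how far this programme can be taken. The familiar obstacles come from Eigen-variables, but there is another one. Consider the following sequent, where $s_1,s_2,t_1,t_2$ are closed terms:
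\[
\forall x.(a_1(x)\oplus a_2(x)),\;\forall y.(b_1(y)\oplus b_2(y))\;\vdash\bigoplus_{i,j\in\{1,2\}}\bigl(a_i(s_j)\tensor b_j(t_i)\bigr).
\]
On the propositional level there is nothing to choose: both hypotheses are split, in either order, and in case $(i,j)$ we prove the summand $(i,j)$. If we open the first hypothesis first, then $y$ may depend on $i$ but $x$ may not depend on $j$, and we need $s_1=s_2$. In the other order we need $t_1=t_2$. The sequent thus expresses a \emph{disjunction} of two equations, although it has no Eigen-variables and essentially one propositional proof.

In this paper we show that this effect is strong enough to simulate any non-deterministic exponential-time computation, and we determine which connectives produce it. We compare derivations by their proof nets, which retain the axiom links and the exponential boxes and forget the order of the rules. The \emph{lifting problem} asks whether a given propositional derivation has the same net as some derivation of a given first-order sequent. Over a signature with a binary function symbol its complexity is as follows.
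\begin{center}
\begin{tabular}{l@{\qquad}l}
Connectives added to $\tensor,\lolli,\forall,\exists$ & Lifting problem\\\hline
any subset of $\{\one,!\}$ & P-complete\\
$\with$ alone & EXPTIME-complete\\
any other subset of $\{\one,!,\with,\oplus\}$ & NEXPTIME-complete
\end{tabular}
\end{center}

Section~\ref{sec:logic} fixes the logic and Section~\ref{sec:nets} defines nets and lifting. Section~\ref{sec:lower} proves the lower bounds. Section~\ref{sec:meta} proves the upper bounds and draws the consequences, and Section~\ref{sec:conc} discusses related work.

\emph{Contributions:} The main result is the classification above (Theorem~\ref{thm:main}). Its last line strengthens the theorem of Lincoln and Scedrov~\cite{LSc} that first-order multiplicative-additive linear logic (MALL) is NEXPTIME-hard: it remains so when the propositional proof is supplied and is unique up to rule permutations. Its first line gives a polynomial-time test for the connectives of~\cite{BRS}, whose own test needs repair (Example~\ref{ex:brs}). We also show that correctness of witness-free proof nets for first-order MALL, given as sets of linkings, is NP-complete.

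\section{First-Order Intuitionistic Linear Logic}\label{sec:logic}

Formulas are given by
\[
A,B::=q(\vec t\,)\mid A\tensor B\mid A\lolli B\mid\forall x.A\mid\exists x.A\mid\one\mid{!A}\mid A\with B\mid A\oplus B .
\]
For $K\subseteq\{\one,!,\with,\oplus\}$ we write $\Lg(K)$ for the logic with $\tensor,\lolli,\forall,\exists$ and the connectives in $K$. Unless stated otherwise, the signature contains a constant $c$ and a binary function symbol $\tup{\cdot,\cdot}$. Longer tuples are nested pairs. A sequent $\Gamma;\Delta\vdash C$ has an unrestricted context $\Gamma$ and a linear context $\Delta$. End sequents are closed and have empty $\Gamma$. Derivations are cut-free, use the rules of Figure~\ref{fig:rules}, and have their end sequent at the bottom. We do not impose focusing.

\begin{figure}[t]
\small
\begin{gather*}
\rl{ax}{}{\Gamma;q(\vec t\,)\vdash q(\vec t\,)}\qquad
\rl{\one R}{}{\Gamma;\cdot\vdash\one}\qquad
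\rl{\one L}{\Delta\vdash C}{\Delta,\one\vdash C}\\[1ex]
\rl{copy}{\Gamma,A;\Delta,A\vdash C}{\Gamma,A;\Delta\vdash C}\qquad
\rl{!L}{\Gamma,A;\Delta\vdash C}{\Gamma;\Delta,!A\vdash C}\qquad
\rl{!R}{\Gamma;\cdot\vdash A}{\Gamma;\cdot\vdash{!A}}\\[1ex]
\rl{\tensor L}{\Delta,A,B\vdash C}{\Delta,A\tensor B\vdash C}\qquad
\rl{\tensor R}{\Delta_1\vdash A\quad\Delta_2\vdash B}{\Delta_1,\Delta_2\vdash A\tensor B}\\[1ex]
\rl{\lolli L}{\Delta_1\vdash A\quad\Delta_2,B\vdash C}{\Delta_1,\Delta_2,A\lolli B\vdash C}\qquad
\rl{\lolli R}{\Delta,A\vdash B}{\Delta\vdash A\lolli B}\\[1ex]
\rl{\with L}{\Delta,A_i\vdash C}{\Delta,A_1\with A_2\vdash C}\qquad
\rl{\with R}{\Delta\vdash A\quad\Delta\vdash B}{\Delta\vdash A\with B}\\[1ex]
\rl{\oplus L}{\Delta,A\vdash C\quad\Delta,B\vdash C}{\Delta,A\oplus B\vdash C}\qquad
\rl{\oplus R}{\Delta\vdash A_i}{\Delta\vdash A_1\oplus A_2}\\[1ex]
\rl{\forall L}{\Delta,A\{t/x\}\vdash C}{\Delta,\forall x.A\vdash C}\quad
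\rl{\forall R}{\Delta\vdash A}{\Delta\vdash\forall u.A}\quad
\rl{\exists L}{\Delta,A\vdash C}{\Delta,\exists u.A\vdash C}\quad
\rl{\exists R}{\Delta\vdash A\{t/x\}}{\Delta\vdash\exists x.A}
\end{gather*}
\caption{The sequent calculus. Where $\Gamma$ is omitted, it is passed to all premises. The Eigen-variable $u$ is fresh.}
\label{fig:rules}
\end{figure}

An \emph{occurrence} is a node in the formula trees of the end sequent. It is a \emph{left} or a \emph{right} occurrence according to the side on which it appears in derivations. We regard a left occurrence of $!A$ as having infinitely many children, its \emph{copies}, and let different copy rules use different copies. An occurrence is then principal at most once on each branch. Both atoms of an axiom count as principal, and a copy rule has no principal occurrence.

Right occurrences of $\forall$ and left occurrences of $\exists$ are \emph{strong}, and the other quantifiers are \emph{weak}. We name each Eigen-variable after its strong occurrence. We require each witness $t$ to be built from the signature and the Eigen-variables introduced below its rule. This loses nothing, since any other variable can be replaced by $c$, and it makes freshness automatic.

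Once the order of the rules is fixed, witnesses are easy to find. An \emph{outline} is a derivation in which each weak quantifier rule has its own unknown in place of a witness, and in which the two atoms of an axiom need only have the same predicate symbol. Its \emph{equations} identify the arguments of these atoms. Eigen-variables are treated as constants in them. The following lemma is standard; compare~\cite{LS,Hughes}.

\begin{lemma}[Witnesses]\label{lem:wit}
An outline can be completed to a derivation iff its equations have a most general unifier $\sigma$ and, for every unknown $x$, each Eigen-variable in $x\sigma$ is introduced below the rule of $x$. This is decidable in time polynomial in the size of the outline.
\end{lemma}
\begin{proof}
A completion is a unifier and hence an instance of $\sigma$, so its witness for $x$ contains every Eigen-variable of $x\sigma$. Conversely, apply $\sigma$ and replace the remaining unknowns by $c$. The unifier can be computed as an acyclic graph in linear time~\cite{PW}, and occurrence in $x\sigma$ is reachability in this graph. \qed
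\end{proof}

\section{Nets and Lifting}\label{sec:nets}

The \emph{skeleton} $|S|$ of a sequent $S$ is obtained by deleting all quantifiers and all arguments of predicate symbols. Deleting the quantifier rules as well turns a derivation of $S$ into a derivation of $|S|$.

A \emph{slice} of a derivation is obtained by keeping just one premise of each $\with R$ and $\oplus L$ rule, working upwards from the end sequent. Every occurrence that appears in a linear context or a succedent of a slice is principal in exactly one rule of that slice. Its \emph{box} is the principal occurrence of the nearest $!R$ rule strictly below that rule. If there is none, it lies in the \emph{outer box}.

\begin{definition}[Net]
The \emph{record} of a slice of a propositional derivation consists of its principal occurrences, their boxes, and its \emph{links}, the pairs of atoms that meet in an axiom. Records are taken up to renumbering of copies. The \emph{net} of the derivation is the set of records of its slices. The net of a first-order derivation or outline is that of its skeleton.
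\end{definition}

A quantifier is principal in a slice iff its body is, and both lie in the same box. So we may restore the quantifier occurrences to a record, and we do so tacitly.

Without $\one$ and $!$, a record is determined by its links and our nets are those of Hughes and van Glabbeek~\cite{HvG}. Two propositional derivations then have the same net iff they differ by rule permutations~\cite{vGH}. With $\one$ and $!$, the net also forgets where in its box a $\one L$ or $!L$ rule is applied.

\begin{definition}[Lifting]
Let $\pi$ be a derivation of $|S|$. A \emph{lifting} of $\pi$ is a derivation of $S$ with the same net. The \emph{lifting problem} asks, given $S$ and $\pi$, whether $\pi$ has a lifting. We call $S$ \emph{rigid} if $|S|$ is derivable and all its derivations have the same net.
\end{definition}

If $S$ is rigid, then $\pi$ has a lifting iff $S$ is derivable. The next definition states what we ask of a skolemisation in the style of~\cite{BRS}. The test sees all of $S$, so it may use any Skolem terms or annotations that can be computed from $S$.

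\begin{definition}[Admissibility test]
An \emph{admissibility test} is an algorithm that accepts or rejects pairs $(S,\pi)$, where $\pi$ is a derivation of $|S|$. It is \emph{sound and complete} if $S$ is derivable exactly when some pair $(S,\pi)$ is accepted. It is \emph{order-independent} if its answer depends only on $S$ and the net of $\pi$.
\end{definition}

Order-independence is what removes the back-tracking: after a rejection, the prover need not try the same rules in another order. Any algorithm for the lifting problem is a sound, complete and order-independent test.

\begin{example}\label{ex:brs}
The calculus of~\cite{BRS} marks the two sides of a right occurrence of $\tensor$ by special variables $a_L$ and $a_R$. By Definition~2 of that paper, an axiom marked $a_L$ is rejected if the substitution gives some variable $x$ a value containing $a_R$. Consider
\begin{align*}
A,\;\forall x.B(x)&\vdash A\tensor\forall u.B(u),\\
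C\lolli A,\;\forall x.(C\tensor B(x))&\vdash A\tensor\forall u.B(u).
\end{align*}
The first sequent is derivable. The second is not, since $\forall L$ must lie above $\forall R$, where $C$ is of no use for proving $A$. In both sequents $x$ receives the value $u(a_R)$, and the only axiom marked $a_L$ is the one for $A$, to which $x$ is not attached. If $x$ ranges over all variables of the substitution, as the definition says, then both sequents are rejected. If it ranges over the variables attached to the axiom, then both are accepted. We therefore cannot take the additive-free case from~\cite{BRS}, and we prove it in Section~\ref{sec:ptime}. \qed
\end{example}

\section{Encoding Constraints}\label{sec:lower}

We obtain the lower bounds by translating a small language of \emph{constraints} into rigid sequents:
\[
\varphi,\psi::=s\doteq t\mid\varphi\wedge\psi\mid\exists x.\varphi\mid\forall w\in\{s,t\}.\varphi\mid(s_1\doteq s_2\vee t_1\doteq t_2).
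\]
Variables range over closed terms and $\doteq$ is syntactic equality. The constraint $\forall w\in\{s,t\}.\varphi$ means $\varphi\{s/w\}\wedge\varphi\{t/w\}$, but contains $\varphi$ only once.

\subsection{From Constraints to Sequents}

Figure~\ref{fig:trans} defines a formula $\varphi^*$ in two versions, one using $\oplus$ and one using $\with$. Every subconstraint uses its own predicate symbols. In the last clause, each occurrence of $I$ stands for $e\lolli e$ with its own atom $e$. The formula $U$ is either $\one$ or $!z$, for an atom $z$ used nowhere else. In both cases $U\vdash I$ is derivable. All quantifiers in $\vdash\varphi^*$ are weak.

\begin{figure}[t]
\small
\[
(s\doteq t)^*=q(s)\lolli q(t)\qquad
(\varphi\wedge\psi)^*=\varphi^*\tensor\psi^*\qquad
(\exists x.\varphi)^*=\exists x.\varphi^*
\]
Using $\oplus$:
\begin{align*}
(\forall w\in\{s,t\}.\varphi)^*&=(p(s)\oplus p(t))\lolli\exists w.(\varphi^*\tensor p(w))\\
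(s_1\doteq s_2\vee t_1\doteq t_2)^*&=H_a\lolli H_b\lolli\textstyle\bigoplus_{i,j}(a_i(s_j)\tensor b_j(t_i))\\
H_a&=\forall x.(a_1(x)\oplus a_2(x))
\end{align*}
Using $\with$:
\begin{align*}
(\forall w\in\{s,t\}.\varphi)^*&=\bigl(\forall w.(\varphi^*\lolli p(w))\bigr)\lolli(p(s)\with p(t))\\
(s_1\doteq s_2\vee t_1\doteq t_2)^*&=H_a\lolli H_b\lolli\bigl(\bigwith_{i,j}(a_i(s_j)\lolli b_j(t_i)\lolli U)\bigr)\lolli I\\
H_a&=\forall x.\bigl(((a_1(x)\lolli I)\with(a_2(x)\lolli I))\lolli U\bigr)
\end{align*}
\caption{Translation of constraints. $H_b$ is $H_a$ with $b$ for $a$ and $y$ for $x$.}
\label{fig:trans}
\end{figure}

\begin{lemma}[Rigidity]\label{lem:rigid}
For closed $\varphi$, the sequent $\vdash\varphi^*$ is rigid, and a derivation of its skeleton can be computed in polynomial time.
\end{lemma}
\begin{proof}
We build the derivation by recursion on $\varphi$. Equations and disjunctions have fixed skeletons, derived as in the proof of Lemma~\ref{lem:adeq} with all terms equal. A conjunction takes one $\tensor R$ rule, and $\exists$ disappears. Let $F$ be the skeleton of the body of a bounded quantifier. We derive $p\oplus p\vdash F\tensor p$ from $\vdash F$ and $p\oplus p\vdash p$, and we derive $F\lolli p\vdash p\with p$ from $\vdash F$ and $p\vdash p\with p$. Either way the derivation of $F$ is used once, so the number of rules is linear.

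Now take any derivation of the skeleton. It has no copy rule, because $z$ has no right occurrence, and it has no $!R$ rule. Choose a child of each right $\with$ and each left $\oplus$. This selects a slice, and every slice arises in this way. The only $\oplus R$ and $\with L$ rules are those that select a pair $(i,j)$ in the translation of a disjunction. All atoms of the slice are linked, so this pair is determined by the atoms $a_i$ and $b_j$ chosen in $H_a$ and $H_b$. Hence the choice determines the occurrences of the slice. Among these, each predicate symbol appears at most once on either side, so it also determines the links. \qed
\end{proof}

\begin{lemma}[Adequacy]\label{lem:adeq}
A closed constraint $\varphi$ is true iff $\vdash\varphi^*$ is derivable.
\end{lemma}
\begin{proof}
We use induction on the number of connectives in $\varphi$. For equations, $\wedge$ and $\exists$ the last rule is forced, and the claim follows.

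Consider $\forall w\in\{s,t\}.\varphi$. If both instances are true, apply $\lolli R$, then $\oplus L$ or $\with R$, and instantiate $w$ separately in the two premises. Conversely, take a derivation and a slice that selects $p(s)$. In it the witness for $w$ is $s$. The $\tensor R$ or $\lolli L$ rule that exposes $\varphi^*\{s/w\}$ gives it an empty context: in the first version the only hypothesis is needed to prove $p(s)$, and in the second there is no other hypothesis. So $\vdash\varphi^*\{s/w\}$ is derivable, and likewise for $t$.

Consider a disjunction, and suppose $s_1=s_2$. After the $\lolli R$ rules, instantiate $H_a$ with $s_1$ and split it. In the first version this is an $\oplus L$ rule. In the second it is a $\lolli L$ rule with right premise $U\vdash I$, followed in the left premise by $\with R$ and $\lolli R$. In case $i$ we have replaced $H_a$ by $a_i(s_1)$. Now instantiate $H_b$ with $t_i$ and split it in the same way. In case $(i,j)$ we hold $a_i(s_j)$ and $b_j(t_i)$, and we finish by selecting the component $(i,j)$. The case $t_1=t_2$ is symmetric.

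Conversely, take a derivation. It has four slices $(i,j)$, and in slice $(i,j)$ the witnesses for $x$ and $y$ are $s_j$ and $t_i$. Slice $(1,1)$ contains exactly two rules of the form $\oplus L$ or $\with R$, say $r_a$ for $H_a$ and $r_b$ for $H_b$. They cannot each lie below the other. Suppose that $r_b$ is not below $r_a$. The rule that instantiates $x$ is below $r_a$, so it has no $\oplus L$ or $\with R$ rule below it. It therefore belongs to all four slices, and $s_1=s_2$. If $r_a$ is not below $r_b$, we get $t_1=t_2$ in the same way. \qed
\end{proof}

\subsection{From Machines to Constraints}

The next proof represents symbols by selectors and doubles the length of a computation at each level of nesting. Both ideas come from the lower bound for ML typability~\cite{Mairson}; see also~\cite{KTU}.

\begin{lemma}\label{lem:machine}
Truth of closed constraints is NEXPTIME-hard. For constraints without $\vee$ it is EXPTIME-hard.
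\end{lemma}
\begin{proof}
We use machines with two stacks, whose states and symbols lie in $\{1,\dots,k\}$, and with two transition functions $\delta_1,\delta_2$. If $\delta_i(q,a,b)=(q',\alpha',\beta')$, then the configuration $(q,a\alpha,b\beta)$ has the $\delta_i$-successor $(q',\alpha'\alpha,\beta'\beta)$. The stacks keep a bottom marker, and the accepting state $1$ is never left. These machines simulate Turing machines with constant overhead. So it is NEXPTIME-hard to decide, given a machine, a configuration $C_0$ and a number $m$ in unary, whether some run of $2^m$ steps from $C_0$ ends in state $1$. It is EXPTIME-hard when $\delta_1=\delta_2$.

We represent symbols, words and configurations by sets of closed terms:
\begin{gather*}
V_a=\{\tup{\tup{t_1,\dots,t_k},t_a}\mid t_1,\dots,t_k\text{ closed}\},\qquad
R(\epsilon)=\text{all closed terms},\\
R(a\alpha)=\tup{V_a,R(\alpha)},\qquad
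R(q,\alpha,\beta)=\tup{V_q,R(\alpha),R(\beta)}.
\end{gather*}
Each is the set of closed instances of one term, its \emph{pattern}, which has fresh variables for each symbol and one variable for the end of each word.

Fix $i$. Let $T_{qab}$ be the pattern of $R(\delta_i(q,a,b))$, with end variables $l$ and $r$ and otherwise fresh variables. Put $T_{qa}=\tup{T_{qa1},\dots,T_{qak}}$, $T_q=\tup{T_{q1},\dots,T_{qk}}$ and $T=\tup{T_1,\dots,T_k}$. Let $E_i(x,y)$ be the equation
\[
x\doteq\bigl\langle\tup{T,v},\;\tup{\tup{v,v'},l},\;\tup{\tup{v',y},r}\bigr\rangle .
\]
Let $C=(q,a\alpha,b\beta)$ have the $\delta_i$-successor $C'$. We claim:
\begin{enumerate}
\item[(i)] every solution of $E_i$ with $x\in R(C)$ has $y\in R(C')$;
\item[(ii)] every $y\in R(C')$ extends to a solution of $E_i$ with $x\in R(C)$.
\end{enumerate}
For (i), $x\in R(C)$ forces in turn $v=T_q$, $v'=T_{qa}$ and $y=T_{qab}$, with $l\in R(\alpha)$ and $r\in R(\beta)$. For (ii), match $T_{qab}$ with $y$, which gives $l\in R(\alpha)$ and $r\in R(\beta)$. Give the other variables of $T$ arbitrary values, put $v=T_q$ and $v'=T_{qa}$, and let the equation define $x$.

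With $\vec z$ listing the auxiliary variables of $E_1$ and $E_2$, define
\begin{align*}
\psi_0(w)&=\exists x,y,\vec z.\;w\doteq\tup{x,y}\wedge(E_1(x,y)\vee E_2(x,y)),\\
\psi_{j+1}(w)&=\exists x,y,z.\;w\doteq\tup{x,y}\wedge\forall w'\in\{\tup{x,z},\tup{z,y}\}.\psi_j(w').
\end{align*}
If $\delta_1=\delta_2$, use $E_1$ in place of the disjunction. By induction on $j$, (i) shows that if $x\in R(C)$ and $\psi_j(\tup{x,y})$ holds, then $y\in R(C')$ for some $C'$ reachable from $C$ in $2^j$ steps. Similarly, (ii) shows that for any such $C'$ and any $y\in R(C')$ there is an $x\in R(C)$ with $\psi_j(\tup{x,y})$.

Let $T_0$ be the pattern of $R(C_0)$, and let $D$ be the $k$-tuple whose first entry is $c$ and whose other entries are $\tup{c,c}$. The term $T_f=\tup{\tup{D,c},l',r'}$, with fresh $l',r'$, has an instance in $R(C')$ iff $C'$ has state $1$. So the existential closure of $\psi_m(\tup{T_0,T_f})$ is true iff the machine accepts. It has polynomial size. \qed
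\end{proof}

\begin{theorem}[Hardness]\label{thm:hard}
Derivability of rigid sequents without strong quantifiers, each given together with a derivation of its skeleton, is P-hard for $\Lg(\emptyset)$, EXPTIME-hard for $\Lg(\with)$, and NEXPTIME-hard for each of $\Lg(\oplus)$, $\Lg(\with,\one)$ and $\Lg(\with,!)$.
\end{theorem}
\begin{proof}
Combine Lemmas~\ref{lem:rigid}--\ref{lem:machine}, noting that $U$ occurs only in the translation of $\vee$. For $\Lg(\emptyset)$, use constraints built from equations, $\wedge$ and $\exists$. These express unifiability, which is P-hard~\cite{DKM}, and the reduction runs in logarithmic space. \qed
\end{proof}

\section{Meta Theory}\label{sec:meta}

We now prove the matching upper bounds. Without additives, the equations do not depend on the order of the rules, and the task is to find an order that respects the Eigen-variables (Section~\ref{sec:ptime}). With $\with$ alone, the equations do depend on the order, but there is a best order (Section~\ref{sec:exptime}).

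\subsection{Lifting without Additives}\label{sec:ptime}

The difficulty here comes from hypotheses such as $A\lolli\one$, or $A\lolli{!B}$ with $B$ never copied. Their conclusion is not used, so the net does not say where they belong, and one may have to be opened inside the premise of another. We isolate this as a scheduling problem.

We are given finite sets of \emph{jobs} and \emph{sites}, together called vertices, and \emph{arrows} $a\to b$ between distinct vertices. The sites are arranged in rooted trees, and no arrow starts at a leaf of such a tree. A job $a$ may \emph{own} one tree, whose root we call $g_a$. No tree has two owners.

For a set $X$ of jobs, the \emph{problem} $(-,X)$ consists of these jobs and their trees. The problem $(g,X)$ also contains the subtree at a site $g$ that belongs to no job in $X$. Only arrows between vertices of the problem count. Define words by
\[
\mathit{block}(a)::=a\;\mid\;\mathit{frame}(g_a)\,a,\qquad
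\mathit{frame}(g)::=[\,\mathit{block}^*\;g\;\mathit{frame}(g_1)\cdots\mathit{frame}(g_k)\,].
\]
The second form of block is used iff $a$ owns a tree, and $g_1,\dots,g_k$ are the children of $g$. The \emph{scope} of a letter extends from it to the end of the innermost bracket around it, or to the end of the word if there is none. A \emph{schedule} for $(g,X)$ is a frame of $g$, and a schedule for $(-,X)$ is a sequence of blocks. In both cases the letters must be the vertices of the problem, each occurring once, and $b$ must be in the scope of $a$ for every arrow $a\to b$. A problem is \emph{solvable} if it has a schedule.

Let $S$ be a sequent of $\Lg(\one,!)$ and $\pi$ a derivation of $|S|$. Its net has one record. All outlines with this net have the same equations, with one unknown for each weak occurrence. If these have no unifier, we reject. Otherwise let $\sigma$ be a most general one, and draw an arrow $a\to b$ between occurrences of the record in three cases:
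\begin{enumerate}
\item $b$ is a left occurrence with parent $a$;
\item $a$ is a left atom linked to $b$;
\item $b$ is weak and its value under $\sigma$ contains the Eigen-variable of $a$.
\end{enumerate}
The record determines how the boxes are nested. If $b$ lies in a box nested inside the box of $a$, redirect the arrow to the right occurrence of $!$ in the box of $a$ that encloses $b$. If $b$ lies neither in the box of $a$ nor in a box nested inside it, we reject.

Each box now gives a problem $(g,X)$. Its jobs are its left occurrences and its sites are its right occurrences, so a right occurrence of $!$ is a leaf. A job $A\lolli B$ owns the tree of $A$. The site $g$ is the body of the box, or the succedent of $S$ for the outer box.

\begin{lemma}\label{lem:sched}
$\pi$ has a lifting iff we have not rejected and the problem of every box is solvable.
\end{lemma}
\begin{proof}
A frame of $g$ describes a tree of rules. Starting with succedent $g$, apply the left rules of its blocks in order, where $\mathit{frame}(g_a)$ describes the left premise of a $\lolli L$ rule. Then apply the rule of $g$ and continue with the frames of its children or, for $!R$, with the frame of its box. The letter of a left atom stands for no left rule. In this tree, the scope of $a$ consists of the rules of its box that lie above $a$ and outside its own left premise if it is a $\lolli L$ rule.

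Given a lifting, read off a frame for each box in this way, ignoring copy rules and writing each left atom just before the atom linked to it. Arrows of the second kind are met. For those of the first and third kinds, $b$ is principal above $a$, by Lemma~\ref{lem:wit} in the third case, and in the right premise if $a$ is a $\lolli L$ rule. So we do not reject, and these arrows are met too, also after redirection.

Conversely, take the tree of rules described by the schedules, inserting a copy rule at the letter of each copy. By arrows of the first two kinds, every left occurrence is principal at or above the sequent where it is produced, and every copy rule is above its $!L$ rule. Put each left occurrence in the linear contexts along the path from its production to its use. It is produced once and used once, so contexts split correctly at binary rules and have the required form at $ax$ and $\one R$. They are empty at $!R$, since each of these paths stays within one box. We obtain an outline with the net of $\pi$. By arrows of the third kind and Lemma~\ref{lem:wit}, it can be completed. \qed
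\end{proof}

\begin{lemma}[Restriction]\label{lem:restr}
Removing jobs from a solvable problem leaves it solvable. If $(g,X)$ is solvable, so is $(-,X)$.
\end{lemma}
\begin{proof}
Erase the removed letters and the brackets of the removed sites. What remains of a removed block or frame is a sequence of blocks. No remaining letter leaves the scope of another. \qed
\end{proof}

The \emph{graph} of a problem is the undirected multigraph whose edges are the arrows, the tree edges, and the edges $a$--$g_a$. A job $a$ is \emph{ready} if no arrow ends at $a$ and, in case it owns a tree, the edge $a$--$g_a$ is a bridge and the component of $g_a$ after its removal does not contain $g$. (The last condition is void for $(-,X)$.) We call this component the \emph{side} of $a$. It is itself a problem $(g_a,Y_a)$. If $a$ owns no tree, its side is empty and counts as solvable.

\begin{lemma}[First step]\label{lem:first}
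If a schedule begins with a block of $a$, apart from the opening bracket of $g$, then $a$ is ready and its side is solvable. If a schedule for $(g,X)$ begins with $[\,g$, then no arrow ends at $g$, the children of $g$ lie in different components of the graph without $g$, and these components are solvable.
\end{lemma}
\begin{proof}
In the first case $a$ is in no scope, and no arrow enters or leaves $\mathit{frame}(g_a)$. So $a$ is ready and its side lies within that frame. In the second case $g$ is in no scope, and no edge joins the frames of different children. In both cases solvability follows from Lemma~\ref{lem:restr}. \qed
\end{proof}

Searching for the first step recursively may take exponential time. The following procedure $\Check(g,X)$ avoids this by ignoring everything that is not connected to $g$ and by never repeating a failed attempt. It maintains a global set of \emph{frozen} jobs, which is empty when the outermost call begins.
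\begin{enumerate}
\item Remove from $X$ all jobs that are not connected to $g$.
\item If there is a ready job that is not frozen, choose such a job $a$ with smallest side. If $a$ owns no tree or $\Check(g_a,Y_a)$ succeeds, remove $a$ and its side. Otherwise freeze $a$ and all jobs in $Y_a$. In either case return to step~1.
\item Succeed iff no arrow ends at $g$, the children of $g$ lie in different components $(g_i,X_i)$ of the graph without $g$, and every $\Check(g_i,X_i)$ succeeds.
\end{enumerate}

\begin{lemma}\label{lem:check}
$\Check$ runs in polynomial time. The problem $(g,X)$ is solvable iff $\Check(g,X)$ succeeds and $(-,X)$ is solvable.
\end{lemma}
\begin{proof}
After step~2, the chosen job and all jobs of its side are removed or frozen. The calls in step~3 are on disjoint problems. So each job is chosen at most once in the whole run and each site starts at most one call, which gives the time bound.

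Suppose that the call succeeds and $(-,X)$ is solvable. By Lemma~\ref{lem:restr}, so is $(-,X')$ for every $X'\subseteq X$. We build a schedule by induction on the remainder of the run. The jobs removed in step~1 have no edges to the rest, so a schedule for them can be inserted at the front of the frame for the rest. For a job $a$ removed in step~2, insert its block there, using the schedule for its side given by induction. All arrows between this block and the rest start at $a$, so they are met. In step~3, take $[\,g$, the frames of the children, and $]$. Any further jobs are attached only by arrows starting at $g$. In that case $g$ has a child, and we insert a schedule for these jobs at the front of its frame.

For the converse, Lemma~\ref{lem:restr} gives the solvability of $(-,X)$. We prove two claims together, by induction on the time at which a call returns or a step is reached.
\begin{enumerate}
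\item[(a)] Every call on a solvable problem succeeds.
\item[(b)] If a frozen job $b$ is ready after step~1, then its side is unsolvable.
\end{enumerate}
For (a), the problem stays solvable during steps~1 and~2. At step~3 every ready job is frozen. By (b) and Lemma~\ref{lem:first}, a schedule must begin with $[\,g$. So the conditions of step~3 hold, and its calls are on solvable problems and succeed.

For (b), let $Q'$ be the current problem. Suppose $b$ was last frozen when the job $a$, with side $Z$, failed in the problem $Q$. That call is still running. Indeed, when a call from step~2 returns, its jobs are removed or frozen again, and when a call from step~3 returns, its parent visits only disjoint problems and returns. Hence $Q'$ was obtained from $Q$ by repeatedly deleting an unfrozen job or the current root site and discarding components. The set $Z\cup\{a\}$ is connected and consists of frozen jobs and their sites. So $Q'$ contains all of it, and the root site of $Q'$ is outside it.

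Both $Q$ and $Q'$ are connected, and in both the only edge leaving $Z$ is $a$--$g_a$. If $b=a$, its side is $Z$, which is unsolvable by (a). Otherwise $b\in Z$, and the arrows ending at $b$ are the same in $Q$ and $Q'$. The side of $b$ in $Q'$ does not contain $a$, because $a$ is connected to the root site outside $Z$. So this side is a proper subset of $Z$, and $b$ was ready in $Q$ with the same side. By the choice of $a$, the job $b$ was already frozen then, and (b) at that earlier time applies. \qed
\end{proof}

\begin{theorem}\label{thm:ptime}
The lifting problem for $\Lg(\one,!)$ is in P.
\end{theorem}
\begin{proof}
By Lemmas~\ref{lem:sched} and~\ref{lem:check} it remains to decide problems $(-,X)$. The empty problem is solvable. Otherwise look for a ready job $a$ that owns no tree or for which a fresh run of $\Check(g_a,Y_a)$ succeeds. If there is none, the problem is unsolvable by Lemmas~\ref{lem:first} and~\ref{lem:check}.

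If there is one, we claim that $(-,X)$ is solvable iff $(-,X\setminus\{a\})$ is. One direction is Lemma~\ref{lem:restr}. For the other, Lemmas~\ref{lem:restr} and~\ref{lem:check} give schedules for the side of $a$ and for the remaining jobs. Write the block of $a$ followed by the latter schedule. So we may delete $a$ and repeat. \qed
\end{proof}

\subsection{Lifting with $\with$ Alone}\label{sec:exptime}

Fix a sequent $S$ of $\Lg(\with)$, of size $n$, and a derivation $\pi$ of $|S|$. A \emph{choice} $\varepsilon$ selects a child of each right occurrence of $\with$, and hence a slice of every outline of $S$. Let $r_\varepsilon$ be the record of the $\varepsilon$-slice of $\pi$. A record shows which children were chosen, so an outline has the net of $\pi$ iff its $\varepsilon$-slice has record $r_\varepsilon$ for all $\varepsilon$.

Let $J$ be a set of triples $(\varepsilon,a,b)$, where $a$ is a strong occurrence and $b$ is a weak occurrence in $r_\varepsilon$. A \emph{$J$-outline} is an outline of $S$ with the net of $\pi$ in which, for each such triple, $a$ is principal below $b$ in the $\varepsilon$-slice.

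\begin{lemma}\label{lem:search}
In exponential time we can find a $J$-outline or report that none exists.
\end{lemma}
\begin{proof}
Call a rule at the top of a partial branch \emph{allowed} if the following holds for every $\varepsilon$ that agrees with the $\with R$ rules of the branch. Its principal occurrences are in $r_\varepsilon$, as is the selected child of a $\with L$ rule and the link of an axiom. Moreover, if $b$ is principal and $(\varepsilon,a,b)\in J$, then $a$ is principal on the branch. The $J$-outlines are exactly the outlines all of whose rules are allowed. A branch has at most $n$ sequents, each given by a set of occurrences, so there are $2^{O(n^2)}$ partial branches. Compute, from the longest to the shortest, which of them can be completed by allowed rules. \qed
\end{proof}

The \emph{trunk} of an outline runs upwards from its end sequent through left rules, taking the right premise of $\lolli L$. It ends with the rule in which the succedent is principal. The \emph{limbs} are the suboutlines at the left premises of its $\lolli L$ rules and at the premises of its last rule, where the two premises of a $\with R$ rule count as one limb. These suboutlines have trunks and limbs in turn. In a given slice, we write $s_L$ for the succedent of the limb $L$, and we say that an occurrence \emph{lies} where it is principal.

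For occurrences in $r_\varepsilon$, write $a\use_\varepsilon b$ in the following cases: $a$ and its child $b$ are both left occurrences; $a$ is a left atom linked to $b$; $a$ is a right occurrence with parent $b$; or $a$ is a left occurrence and $(\varepsilon,a,b)\in J$. This relation depends only on the net and on $J$. Every suboutline of a $J$-outline, and every limb $L$ of it, has the following properties.
\begin{enumerate}
\item[(F1)] From every occurrence in $L$, some $\use_\varepsilon$-path within $L$ leads to $s_L$.
\item[(F2)] A $\use_\varepsilon$-path can leave $L$ only by the step from $s_L$ to its parent, which lies on the trunk.
\item[(F3)] Call an occurrence \emph{exposed} if it descends from a hypothesis of the end sequent of the suboutline through left occurrences only. An exposed occurrence that is not on the trunk lies in the same limb in all slices that contain it.
\end{enumerate}
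Property (F1) follows by induction on $L$, because every left rule produces a linear hypothesis. This is where $\one$ and $!$ are excluded. For (F2), a step from a left occurrence ends at or above its rule, and a right occurrence in $L$ other than $s_L$ has its parent in $L$. For (F3), the trunk is common to all slices and passes the occurrence, or an ancestor of it, to one limb. This is where $\oplus$ is excluded.

The \emph{users} of a left rule with principal occurrence $a$ are the rules of the occurrences $b$ with $a\use_\varepsilon b$, taken over all $\varepsilon$-slices that contain the rule. Suppose a left rule on some trunk has all its users in one limb. A \emph{move} takes the rule off the trunk and inserts it at the bottom of that limb, together with its left premise if it is $\lolli L$. If the limb consists of two premises, it is inserted in both.

The hypotheses that the rule produced were passed unchanged into the limb, and now those that it consumes are passed instead. Every slice keeps its rules, and the moved rule stays below its users. So the result is a $J$-outline. Any solution of the old equations gives a solution of the new ones with the same witnesses in each slice, since a duplicated rule can inherit its witness. We call a $J$-outline \emph{normal} if no move applies.

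\begin{lemma}[Normal form]\label{lem:normal}
Every $J$-outline can be normalised in exponential time. Any two normal $J$-outlines differ only in the order of the left rules on their trunks. In particular, they have the same equations.
\end{lemma}
\begin{proof}
Sum, over all $\varepsilon$ and all rules of the $\varepsilon$-slice, the number of nested limbs that contain the rule. This sum is at most $n^22^n$ and grows with every move.

Let $\rho$ and $\rho'$ be normal. We first show that every occurrence on the trunk of $\rho$ is on the trunk of $\rho'$, working down from the top. The last rules have the same principal occurrences. Suppose that $a$ is the highest counterexample. It is exposed, so by (F3) it lies in one limb $L'$ of $\rho'$ in all slices.

Let $a\use_\varepsilon b$. By (F2), $b$ lies in $L'$. In $\rho$ it lies above $a$, so by the choice of $a$ it is not on the trunk. It therefore lies in a limb $L$ of $\rho$ attached higher than $a$. Follow the path of (F1) from $b$ to $s_L$, and then step to the parent of $s_L$. This parent is on the trunk of $\rho'$, by the choice of $a$. So the path leaves $L'$, and by (F2) it passes through $s_{L'}$ before its last step. Thus $s_{L'}$ lies in $L$.

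We claim that the limb of $\rho$ in which $s_{L'}$ lies does not depend on $\varepsilon$. The parent $h$ of $s_{L'}$ is on the trunk of $\rho'$. If $h$ is also on the trunk of $\rho$, the limb in question is the one attached to $h$ that corresponds to $L'$. Otherwise $h$ is an exposed left occurrence, and (F3) applies. Hence all users of $a$ lie in one limb of $\rho$, contradicting normality.

By symmetry the two trunks contain the same occurrences, so their limbs have the same succedents. By (F1) and (F2), an occurrence lies in $L$ iff it has a $\use_\varepsilon$-path to $s_L$ that avoids the trunk. So corresponding limbs have the same end sequents and the same records for the same choices. They are normal, and we repeat the argument in each of their suboutlines. \qed
\end{proof}

\begin{theorem}\label{thm:exptime}
The lifting problem for $\Lg(\with)$ is in EXPTIME.
\end{theorem}
\begin{proof}
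Start with $J=\emptyset$. We maintain that the outline of every lifting is a $J$-outline. Find a $J$-outline, and reject if there is none. Normalise it to $\rho$. The outline of any lifting can be normalised too. So by Lemma~\ref{lem:normal} its witnesses, slice by slice, solve the equations of $\rho$. We may therefore reject if these have no unifier.

Otherwise let $\sigma$ be a most general unifier, and accept if it meets the condition of Lemma~\ref{lem:wit}. If it does not, there is a rule of $\rho$, for a weak occurrence $b$, whose value contains the Eigen-variable of an occurrence $a$ that is not principal below it. Choose $\varepsilon$ such that the $\varepsilon$-slice contains this rule. In every lifting, the witness for $b$ in the $\varepsilon$-slice contains the same Eigen-variable, so $a$ is principal below $b$ there. Add $(\varepsilon,a,b)$ to $J$ and repeat. The triple is new, so there are at most $n^22^n+1$ rounds. \qed
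\end{proof}

\subsection{The Classification and Its Consequences}

\begin{theorem}[Classification]\label{thm:main}
Let $K\subseteq\{\one,!,\with,\oplus\}$, and let the signature contain a constant and a binary function symbol. The lifting problem for $\Lg(K)$ is P-complete if $K\subseteq\{\one,!\}$, EXPTIME-complete if $K=\{\with\}$, and NEXPTIME-complete otherwise. The lower bounds hold for rigid sequents without strong quantifiers.
\end{theorem}
\begin{proof}
In the third case $K$ contains $\oplus$, or contains $\with$ and one of $\one$ and $!$. By Theorems~\ref{thm:hard}, \ref{thm:ptime} and~\ref{thm:exptime}, only membership in NEXPTIME remains. Each slice of a lifting has the record of a slice of $\pi$. So it has at most $N$ rules, where $N$ is polynomial in the input. The lifting therefore has at most $2^N$ rules and at most $2^N$ slices. Guess its outline, compare the nets by enumerating slices and renumberings of copies, and apply Lemma~\ref{lem:wit}. \qed
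\end{proof}

\begin{corollary}\label{cor:test}
Over such a signature, $\Lg(\one,!)$ has a sound, complete and order-independent admissibility test that runs in polynomial time. If $K$ contains $\with$ or $\oplus$, then $\Lg(K)$ has no sound and complete polynomial-time test that is invariant under rule permutations.
\end{corollary}
\begin{proof}
The first claim is Theorem~\ref{thm:ptime}. For the second, take the instances $(S,\pi)$ of Theorem~\ref{thm:hard} for $\Lg(\with)$ or $\Lg(\oplus)$. They are rigid and contain neither $\one$ nor $!$. So all derivations of $|S|$ are related by rule permutations~\cite{vGH}, and the test accepts $(S,\pi)$ iff $S$ is derivable. This contradicts $\mathrm{P}\neq\mathrm{EXPTIME}$. \qed
\end{proof}

These instances have no additional derivations in classical linear logic, by an observation of Schellinx~\cite{Schellinx}. For formulas of $\Lg(\with,\oplus)$, induction shows that no sequent with empty succedent has a cut-free two-sided classical derivation. Hence, if the end sequent has one formula on the right, so does every sequent above it. This gives the next result, which matches the NEXPTIME upper bound for all of first-order MALL~\cite{LS}.

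\begin{corollary}\label{cor:mall}
With a binary function symbol, derivability in classical first-order MALL is NEXPTIME-hard already for unit-free one-sided sequents without $\forall$ whose skeleton has exactly one cut-free proof net, even if a derivation of the skeleton is supplied.
\end{corollary}

The nets in Theorem~\ref{thm:hard} may have exponentially many slices. The problem stays hard when the net is written out, and then function symbols are not needed.

\begin{theorem}[Witness-free nets]\label{thm:np}
Given a sequent $S$ of $\Lg(\with,\oplus)$, or of unit-free classical first-order MALL, and a net of $|S|$ written as a list of linkings, it is NP-complete to decide whether this is the net of a derivation of $S$. Hardness holds for rigid sequents over a signature consisting of two constants.
\end{theorem}
\begin{proof}
Different slices of a derivation have different records, and every rule lies in a slice. So an outline with the given net has polynomial size. Guess it, list its slices (stopping if there are too many), and apply Lemma~\ref{lem:wit}, whose proof also applies to classical derivations.

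For hardness we reduce from 3-SAT, using constants $0$ and $1$. Take a variable $z_\ell$ for each literal $\ell$. For each propositional variable $v$, take the constraint $(z_v\doteq0\vee z_{\neg v}\doteq0)$. For each clause $\ell_1\vee\ell_2\vee\ell_3$, take a fresh variable $w$ and the constraints
\[
(w\doteq z_{\ell_1}\vee w\doteq z_{\ell_2}),\qquad(w\doteq1\vee z_{\ell_3}\doteq1).
\]
These have a solution for $w$ iff some $z_{\ell_i}$ is $1$. So the existential closure of the conjunction of all these $m$ constraints is true iff the formula is satisfiable. Translate it using $\oplus$, but with $\with$ for $\wedge$. The proofs of Lemmas~\ref{lem:rigid} and~\ref{lem:adeq} still apply, with $\with R$ for $\tensor R$ at conjunctions, and the net has $4m$ records. \qed
\end{proof}

Every cut-free derivation of these skeletons has polynomial size. So the hardness remains if a test is only ever applied to focused derivations. Finally, the encoding with $\oplus$ survives the addition of weakening and contraction.

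\begin{corollary}\label{cor:lj}
With a binary function symbol, it is NEXPTIME-hard to distinguish the pairs $(S,\pi)$ of $\Lg(\oplus)$ in which $\pi$ has a lifting from those in which $S$ is not even derivable in LJ, reading $\tensor,\lolli,\oplus$ as $\wedge,\to,\vee$.
\end{corollary}
\begin{proof}
By Lemmas~\ref{lem:rigid}--\ref{lem:machine}, it suffices to show that $\varphi$ is true whenever LJ derives $\varphi^*$. We use induction. Equations and conjunctions are immediate, and $\exists$ follows from the existence property. For a bounded quantifier, LJ derives $p(s)\vdash\exists w.(\varphi^*\wedge p(w))$. In a cut-free derivation the witness must be $s$, and replacing $p$ by truth gives $\vdash\varphi^*\{s/w\}$. The same holds for $t$.

For a disjunction with $s_1\neq s_2$ and $t_1\neq t_2$, take the term model in which exactly the atoms $a_1(s_2)$, $a_2(s_1)$, $b_1(t_1)$ and $b_2(t_2)$ are false. It satisfies $H_a$ and $H_b$ but no summand, so the translation is not even classically valid. \qed
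\end{proof}

\section{Conclusion}\label{sec:conc}

We have determined the complexity of restoring the quantifier rules to a propositional proof net, for every combination of $\one$, $!$, $\with$ and $\oplus$ over first-order multiplicative intuitionistic linear logic. For the connectives that Bruni, Ritter and Sch\"urmann consider, their aim can be achieved in polynomial time. With either binary additive added to these connectives, the same task is NEXPTIME-complete. We have not classified the fragments with $\top$ or $\mathbf{0}$, and our polynomial-time algorithm takes the boxes from the given derivation.

\emph{Related work:} The question comes from~\cite{BRS}, which builds on Shankar's work~\cite{Shankar}. The procedures of~\cite{Shankar,LS} still search over the order of non-permutable rules, so Corollary~\ref{cor:test} does not apply to them. For unit-free multiplicative logic, lifting is the correctness problem for unification nets, which Hughes~\cite{Hughes} solves in quadratic time. Our third kind of arrow and the triples in $J$ correspond to his leaps and to Girard's jumps~\cite{Girard}. Ready jobs adapt the splitting tensors of proof net theory, and the relation $\use_\varepsilon$ follows the orientation of Lamarche's essential nets~\cite{Lamarche}. Multiplicative units are a known source of hardness in classical linear logic~\cite{LW,HH}. Canonical nets for the propositional intuitionistic multiplicative fragment with units are studied by Acclavio, Heijltjes and Hughes~\cite{AHH}. Heijltjes, Hughes and Stra{\ss}burger~\cite{HHS} give unification nets for the purely additive fragment, where witnesses already depend on slices.

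\emph{Applications:} Theorem~\ref{thm:ptime} provides an exact admissibility test that can be attached to any propositional prover for $\tensor$, $\lolli$, $\one$ and $!$ that enumerates all nets. Theorem~\ref{thm:np} shows that witness-free sets of linkings, the direct common extension of~\cite{Hughes} and~\cite{HvG}, have no polynomial-time correctness criterion unless $\mathrm{P}=\mathrm{NP}$. Corollary~\ref{cor:lj} concerns intuitionistic provers, the application suggested in~\cite{BRS}: even with weakening and contraction available, no sound polynomial-time test accepts every derivation that has a lifting.

\end{document}
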